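\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Extreme Bandits using Ranks: A Threshold at Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In an extreme bandit the learner is paid the largest reward it draws. The distribution-free algorithms with known guarantees only compare rewards with one another, and their analyses need one tail to lie above all the others. We assume only that one arm eventually has the largest expected maximum by a factor $\rho>1$, and ask which moments make this arm learnable. For policies that only compare rewards, the threshold is finite variance. With finite variance, vanishing regret can be guaranteed if and only if $\rho>3.146\ldots$, the larger root of $\rho=2+\log\rho$. With moments of order $1<p<2$ it cannot be guaranteed even for $\rho=\infty$, where the best guaranteed fraction of the optimal value with $K$ arms is exactly $1/\min\{K,\lceil 1/(p-1)\rceil\}$. For unrestricted policies, the thresholds for weakly and strongly vanishing regret are the moments $\E X$ and $\E X\log X$, and neither boundary case suffices.
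\end{abstract}

\section{Introduction}
An extreme bandit is a multi-armed bandit in which only the largest reward counts \citep{CS05,CV14}. \citet{BLS21} pose the problem in wide generality: the rewards are unbounded and have finite means, and the expected maximum of one arm eventually exceeds that of every other arm by a factor larger than one. Their Max-Median algorithm compares one order statistic across the arms. They analyze it for exponential-like and polynomial-like tails, and leave open how far the method extends.

This paper determines how far any method of this kind can extend. The difficulty is that an arm can owe its expected maximum to rewards too rare to have been observed, so the best arm can look worse than its rivals at arbitrarily high quantiles. We show that it must pay for each such episode with a faster growth of its own rewards. A moment assumption limits the payment. With finite variance and a large enough lead, the best arm can look worse on at most half of all logarithmic scales, so a majority vote finds it.

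\medskip\noindent
\textbf{Applications}: Policies that only compare rewards are needed when outcomes can be ranked but not scored, as when a judge compares the outputs of several randomized solvers. They are also the natural choice when the observed score is an unknown increasing function of the true utility. Our results measure what is lost in these situations.

\medskip\noindent
\textbf{Related Work}: \citet{CV14} and \citet{ACGS17} study second order Pareto rewards. The closest works are \citet{BLS21} and \citet{BRK22}. The latter compare quantiles of block maxima (QoMax) and prove strongly vanishing regret for a known horizon. They assume a growth condition and a \emph{dominating tail}: for some $C>1$, the survival functions satisfy $\bar F_{i^*}(x)\ge C\bar F_k(x)$ for all $k\ne i^*$ and all large $x$. In all of these analyses the tails eventually stop crossing. \citet{NLB16} prove an impossibility theorem, for another notion of regret, by using sparse atoms to make the best arm change infinitely often. Our lower bounds also use sparse atoms, but the best arm is the same at all large horizons.

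Several of our tools are classical. Our index is a weighted form of Galton's rank order statistic \citep{Hod55}, combined across arms by the maximin voting rule or the Droop quota. Sparse deterministic exploration goes back to \citet{Rob52}, and truncated means are used for bandits by \citet{BCL13}. Section~\ref{sec:mean} also uses the remote atoms of \citet{BS56} and the change of measure of \citet{LR85}. A contrast between first and higher moments was found for hypothesis testing by \citet{DP94}.

\medskip\noindent
\textbf{Main Contributions}: We give a deterministic, anytime, rank-based algorithm with strongly vanishing regret whenever the variances are finite and the best arm leads by a factor larger than $\rho^*=3.146\ldots$. Neither the exponent $2$ nor the constant $\rho^*$ can be lowered for any rank-based policy. Under $p$th moments with $p>2$, the lead that is needed is $1+\Theta(1/p)$. The same algorithm covers all the exponential-like and polynomial-like cases of \citet{BLS21}, without randomization or second order conditions. We then find the exact loss below finite variance, and the moment thresholds for unrestricted policies. When the lead tends to infinity, the best guaranteed fraction of the optimal value is as follows.
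\begin{center}
\begin{tabular}{lccc}
\toprule
Finite moments of order & $p=1$ & $1<p<2$ & $p\ge2$\\
\midrule
Rank-based policies & $1/K$ & $1/\min\{K,\lceil 1/(p-1)\rceil\}$ & $1$\\
All policies & $1/K$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Extreme Bandit Setting}
The arms are $\cK=\{1,\dots,K\}$, with $K\ge2$. Arm $k$ gives i.i.d.\ real rewards $X^{(k)}_t$ with distribution function $F_k=1-\bar F_k$, independently of the other arms. Each $F_k$ has a finite mean and is unbounded above. A policy chooses the arm $I_t$ from the past observations and an independent random seed. Let $N_k(t)$ count the pulls of arm $k$ up to time $t$, and put
\[
\cM_t=\max\{0,X_1^{(I_1)},\dots,X_t^{(I_t)}\},\qquad V_t=\E\cM_t,\qquad
v_k(n)=\E\max\{0,X^{(k)}_1,\dots,X^{(k)}_n\}.
\]
Including $0$ is only a convenience. It changes $V_t$ and $v_k(t)$ by at most $\int_{-\infty}^0\max_lF_l(x)^t\,dx=o(1)$.

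As in \citet{BLS21}, an arm $i^*$ is \emph{asymptotically dominating} if its \emph{dominance ratio}
\[
\varrho=\min_{k\ne i^*}\liminf_{n\to\infty}\frac{v_{i^*}(n)}{v_k(n)}
\]
exceeds $1$. For $p\ge1$ and $1<\rho\le\infty$, let $\cD(p,\rho)$ be the class of instances with $\varrho\ge\rho$ and $\E(X^{(k)}_1)_+^p<\infty$ for all $k$. No bound on these moments is given to the learner.

\medskip\noindent
\textbf{Vanishing Extremal Regret.} Let $\Reg_t=v_{i^*}(t)-V_t$. The regret vanishes
\begin{enumerate}
\item in the \emph{weak} sense if $\limsup_t\Reg_t/v_{i^*}(t)\le0$;
\item in the \emph{strong} sense if $\limsup_t\Reg_t\le0$.
\end{enumerate}
These are the notions of \citet{BLS21}, written one-sidedly because a policy may beat a fixed arm when tails cross. If $\varrho=\infty$, even an adaptive oracle has $V_t\le\sum_kv_k(t)\sim v_{i^*}(t)$, so ratios to $v_{i^*}(t)$ are then also ratios to the true optimum.

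\begin{definition}
A policy is \emph{rank-based} if it uses the past rewards only through the signs of their pairwise differences.
\end{definition}

Max-Median, mollified Max-Median and the QoMax algorithms are rank-based. None of our algorithms uses the horizon, while all our lower bounds allow the policy to know it.

\section{Rank-Vote Algorithm for Extreme Bandits}
Fix nondecreasing sequences of positive integers $J_t\le n_t$ with
\begin{equation}\label{eq:sched}
J_t/\log t\to\infty,\qquad n_t/J_t\to\infty,\qquad n_t=t^{o(1)}.
\end{equation}
An example is $J_t=\lceil\log^2(t+2)\rceil$ and $n_t=\lceil\log^3(t+2)\rceil$. The algorithm stores $n_t$ exploration rewards from each arm. Let $\cO_{k,t}(j)$ be the $j$th largest of the first $n_t$ stored rewards of arm $k$. The score of arm $k$ against a set $\cA$ of other arms is
\[
S_t(k,\cA)=\sum_{j=J_t}^{n_t-1}\log\Big(1+\frac1j\Big)\,\mathbf 1\{\cO_{k,t}(j)>\cO_{l,t}(j)\text{ for all }l\in\cA\}.
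\]
The weights add up to $H_t=\log(n_t/J_t)$.

\begin{algorithm}[h!]
\caption{Rank-Vote}\label{alg:rv}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\If{some arm has fewer than $n_t$ stored rewards}
\State Pull the first such arm and store its reward. \Comment{exploration}
\Else
\State $W_k(t):=\min_{l\ne k}S_t(k,\{l\})$ for each $k\in\cK$.
\State Pull the first arm with the largest index $W_k(t)$. \Comment{exploitation}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
\textit{Discussion of Algorithm~\ref{alg:rv}:} Each rank $j$ makes a comparison of the Max-Median type. The weights give every logarithmic scale of quantiles the same say. The scores need to be recomputed only when $n_t$ or $J_t$ changes.

\medskip\noindent
\textit{Index}: The vote is justified by a deterministic statement about quantile functions. For a nonincreasing $Q:(0,1)\to[0,\infty)$, let $v_Q(n)=\int_0^1n(1-w)^{n-1}Q(w)\,dw$. This is the expected maximum of $n$ independent copies of $Q(U)$, with $U$ uniform. Let $\mu(du)=du/u$, and define
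\begin{equation}\label{eq:rho}
\rho^*=\min_{y>0}\frac{1+y}{1-e^{-y}}=3.14619\ldots
\end{equation}
The minimizer satisfies $e^y=2+y=\rho^*$, so that $\rho^*=2+\log\rho^*$.

\begin{theorem}\label{thm:scales}
Let $Q,R\in L^p(0,1)$ be nonnegative, nonincreasing and unbounded. Put $\varrho=\liminf_nv_Q(n)/v_R(n)$ and $\Lambda=\{u:Q(u)\le R(u)\}$. As $u\downarrow0$:
\begin{enumerate}
\item[(a)] if $p>1$ and $\varrho>\rho^*$, then $\mu(\Lambda\cap[u,1))-\frac1p\log\frac1u\to-\infty$;
\item[(b)] if $p\ge3$ and $\varrho>1+\frac9{2p-3}$, then $\mu(\Lambda\cap[u,1))-\frac12\log\frac1u\to-\infty$.
\end{enumerate}
\end{theorem}

Thus an arm that leads by more than $\rho^*$ in expected maximum has the larger quantile on all but a fraction $1/p$ of the scales. No regularity of the tails is required.

\section{The Two Sides of Finite Variance}

\subsection{Finite Variance Arms}

\begin{theorem}\label{thm:rv}
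Suppose that either
\begin{enumerate}
\item[(i)] the instance is in $\cD(p,\rho)$ with $p\ge2$ and $\rho>\min\{\rho^*,1+9/(2p-3)\}$; or
\item[(ii)] arm $i^*$ has a dominating tail, and $\E(X^{(i^*)}_1)_+^p<\infty$ for some $p>1$.
\end{enumerate}
Then, with probability one, Algorithm~\ref{alg:rv} pulls $i^*$ at all but finitely many exploitation times. Moreover,
\[
\E[t-N_{i^*}(t)]\le Kn_t+O(1),\qquad
\Reg_t\le\big(Kn_t+O(1)\big)\frac{v_{i^*}(t)}t=o\big(n_t\,t^{1/p-1}\big).
\]
In particular, the regret vanishes in the strong sense.
\end{theorem}

The algorithm knows neither $p$ nor $\rho$. Case (i) allows the tails to cross infinitely often. Case (ii) is included to show that the vote also works in the previously studied situations. The next result shows that the lead required in (i) is needed by every rank-based method.

\begin{theorem}\label{thm:lowrho}
No rank-based policy has weakly vanishing regret on all of $\cD(2,\rho^*)$. For each $p\ge2$, the same is true of $\cD(p,1+1/(15p))$.
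\end{theorem}

\begin{corollary}
A rank-based policy with vanishing regret on all of $\cD(2,\rho)$, in either sense, exists if and only if $\rho>\rho^*$. For $p>2$, the critical ratio lies between $1+1/(15p)$ and $1+9/(2p-3)$. If all moments are finite, Algorithm~\ref{alg:rv} has strongly vanishing regret whenever there is an asymptotically dominating arm.
\end{corollary}

\subsection{Infinite Variance Arms}
Below finite variance, ranks cannot single out the best arm, but they can produce a shortlist. \emph{Rank-Vote with $m$ seats} explores as in Algorithm~\ref{alg:rv}. At an exploitation time $t$ it selects the $m$ arms with the largest scores $S_t(k,\cK\setminus\{k\})$, breaking ties by label. It lists them by label and pulls the arm in position $1+(t\bmod m)$.

\begin{theorem}\label{thm:stairs}
Let $p>1$, $(K-1)\rho^*<\rho\le\infty$ and $m=\min\{K,\lceil1/(p-1)\rceil\}$. Then
\[
\sup_{\text{\rm rank-based policies}}\ \inf_{\cD(p,\rho)}\ \liminf_{t\to\infty}\frac{V_t}{v_{i^*}(t)}=\frac1m,
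\]
and Rank-Vote with $m$ seats attains the supremum.
\end{theorem}

In particular, for every $p<2$, Max-Median and QoMax lose at least half of the optimal value along a sequence of horizons on some instance with finite $p$th moments and $\varrho=\infty$. For $p<K/(K-1)$, no rank-based policy has a better guarantee than pulling all arms in turn.

\section{Clipped Max-Mean Algorithm}\label{sec:mean}
The loss in Theorem~\ref{thm:stairs} disappears if the sizes of the rewards may be used. Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Let $n_t$ be nondecreasing positive integers with $n_t/\log t\to\infty$ and $n_t=o(t)$.

\begin{algorithm}[h!]
\caption{Clipped Max-Mean}\label{alg:mean}
\begin{algorithmic}[1]
\State Explore as in Algorithm~\ref{alg:rv}. At each exploitation time $t$:
\State Set $c_t=(n_t/\log(t+1))^{1/4}$ and $\ell_t=\lceil\min\{c_t,\omega(c_t)\}\rceil$.
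\State Form $\lfloor n_t/\ell_t\rfloor$ consecutive blocks of $\ell_t$ stored rewards from each arm.
\State Clip each block maximum to $[0,c_t]$. The index of an arm is the mean of these values.
\State Pull the first arm with the largest index.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mean}
Suppose that $\varrho>1$ and that $\E[X_+\omega(X_+)]<\infty$ for the reward $X$ of each arm. Then Algorithm~\ref{alg:mean} has weakly vanishing regret. If $\omega(x)/\log x\to\infty$ and $n_t=\lceil\min\{\omega(\sqrt t),\log^2(t+1)\}\rceil$, it has strongly vanishing regret.
\end{theorem}

With $\omega(x)=\log^2(e+x)$, one deterministic policy thus has strongly vanishing regret on $\cD(p,\rho)$ for all $p>1$ and $\rho>1$. Neither part of the theorem extends to its boundary case.

\begin{theorem}\label{thm:imp}
For every policy, rank-based or not:
\begin{enumerate}
\item[(a)] some instance in $\cD(1,\infty)$ has $\liminf_tV_t/v_{i^*}(t)\le1/K$;
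\item[(b)] some instance with $\varrho=\infty$ and $\E[X_+\log(1+X_+)]<\infty$ for all arms has $\limsup_t\Reg_t=\infty$.
\end{enumerate}
\end{theorem}

Pulling the arms in turn attains the fraction $1/K$. Hence finite means and a dominating arm, the standing assumptions of \citet{BLS21}, do not by themselves allow any better guarantee.

\section{Conclusion}
Ranks suffice for extreme bandits when the variances are finite and the dominance ratio exceeds $\rho^*$, and both conditions are sharp. Below finite variance, their value falls in steps at $p=2,3/2,4/3,\dots$. Policies that average the rewards succeed under any fixed moment condition stronger than a finite mean. All the guarantees are asymptotic, with instance-dependent constants. For $p>2$ we have found only the order of the distance from the critical ratio to $1$; its exact value remains open.

\newpage
\noindent\textbf{\LARGE Appendix}
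\appendix

\section{Preliminaries}

\subsection{Expected Maxima}
Let $Q_k(u)=\inf\{x\ge0:\bar F_k(x)\le u\}$. For $x\ge0$ we have $Q_k(u)>x$ if and only if $\bar F_k(x)>u$. A reward $X$ of arm $k$ can be generated from a uniform $U$ so that $X_+=Q_k(U)$. Therefore
\[
v_k(n)=v_{Q_k}(n)=\int_0^\infty(1-F_k(x)^n)\,dx .
\]
This is concave in $n$, vanishes at $n=0$ and tends to infinity.

For nonincreasing $Q\ge0$, the average $\bar Q(u)=u^{-1}\int_0^uQ$ is nonincreasing. If $Q\in L^p$, H\"older's inequality gives the standard bounds
\begin{equation}\label{eq:growth}
Q(u)\le\bar Q(u)=o(u^{-1/p}),\qquad v_Q(n)\le Q(1/n)+\bar Q(1/n)=o(n^{1/p}).
\end{equation}
For any policy and $x\ge0$, a union bound and successive conditioning give
\begin{equation}\label{eq:union}
\Prob(\cM_t>x)\le\sum_k\E N_k(t)\,\bar F_k(x),\qquad \Prob(\cM_t\le x)\ge\min_kF_k(x)^t .
\end{equation}
We also use $nu(1-nu/2)\le1-(1-u)^n\le nu$ for $u\in[0,1]$.

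\subsection{From Indices to Regret}
In all our algorithms the exploration times are deterministic, and at most $Kn_t$ of them occur up to time $t$. Let $N$ count the exploitation pulls of $i^*$ up to $t$. The exploitation choices are functions of the stored rewards, which are independent of all other rewards. By concavity,
\begin{equation}\label{eq:conc}
V_t\ge\E v_{i^*}(N)\ge v_{i^*}(t)\,\E N/t .
\end{equation}
Suppose that $\Prob(I_t\ne i^*)$ is summable over the exploitation times. Then almost surely only finitely many such errors occur, and
\begin{equation}\label{eq:reg}
t-\E N\le Kn_t+O(1),\qquad \Reg_t\le\big(Kn_t+O(1)\big)v_{i^*}(t)/t .
\end{equation}

\subsection{Order Statistics}
Fix $\eta>0$ and put $c=(1+\eta)^3$. Let $U_{k,t}(j)$ be the $j$th smallest of the uniforms generating the first $n_t$ stored rewards of arm $k$. Let $G_t$ be the event that
\[
\frac j{(1+\eta)n_t}\le U_{k,t}(j)\le\frac{(1+\eta)j}{n_t}\qquad\text{for all }k\in\cK\text{ and }J_t\le j<n_t .
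\]
A violation means that a binomial variable with mean $j/(1+\eta)$ is at least $j$, or that one with mean $(1+\eta)j$ is less than $j$. By Chernoff's bound, each has probability at most $e^{-\gamma j}$ for some $\gamma=\gamma(\eta)>0$. Hence $\sum_t\Prob(G_t^c)<\infty$ by \eqref{eq:sched}.

Let $J_t\ge1/\eta$, and put $\Delta_j=[(1+\eta)j/n_t,(1+\eta)(j+1)/n_t)$. These intervals are disjoint, and $\mu(\Delta_j)=\log(1+1/j)$. On $G_t$, for $J_t\le j<n_t$ and $w\in\Delta_j\cap(0,1)$,
\begin{equation}\label{eq:os}
\cO_{i^*,t}(j)_+\ge Q_{i^*}(w),\qquad \cO_{k,t}(j)_+\le Q_k(w/c).
\end{equation}
For nonempty $\cA\subseteq\cK\setminus\{i^*\}$, put $R_\cA(w)=\max_{k\in\cA}Q_k(w/c)$ and $\Lambda_\cA=\{w:Q_{i^*}(w)\le R_\cA(w)\}$. If rank $j$ does not contribute to $S_t(i^*,\cA)$, then \eqref{eq:os} gives $\Delta_j\cap(0,1)\subseteq\Lambda_\cA$. So on $G_t$,
\begin{equation}\label{eq:score}
S_t(i^*,\cA)\ge H_t-\mu\big(\Lambda_\cA\cap[J_t/n_t,1)\big)-\log(1+\eta).
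\end{equation}
The kernel $n(1-w)^{n-1}$ is nonincreasing in $w$, so a change of variables gives $v_{R_\cA}(n)\le c\sum_{k\in\cA}v_k(n)$. Consequently,
\begin{equation}\label{eq:lead}
\liminf_n v_{i^*}(n)/v_{R_\cA}(n)\ge\varrho/(c|\cA|).
\end{equation}

\section{Proofs of Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scales}}]
Let $Z(u)=\int_0^u(Q-R)_+$, the advantage of $Q$ on events rarer than $u$. Step 1 shows that if $Z$ is large at many points of $\Lambda$, then $Q$ grows quickly. The remaining steps show that dominance forces $Z$ to be large there.

\smallskip\noindent\emph{Step 1.} Let $0<\theta\le1$ and $Q(u_0)>0$. Let $B\subseteq\Lambda\cap(0,u_0]$ be a Borel set on which $Z(u)\ge\theta uQ(u)$. We claim that
\begin{equation}\label{eq:pay}
\theta\,\mu(B\cap[u,1))\le\log\big(2\bar Q(u)/Q(u_0)\big),\qquad u\le u_0 .
\end{equation}
Put $\Phi(u)=(1-\theta)Q(u)+Z(u)/u\le2\bar Q(u)$. On $B$ we have $Q(u)\le\Phi(u)\le Z(u)/(\theta u)$. Take $l<r$ in $B$, let $|\cdot|$ denote Lebesgue measure, and write
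\[
\lambda=Q(l)-Q(r),\qquad z=\frac{Z(l)}l\ge\theta\lambda,\qquad
\alpha=\frac{|[l,r]\setminus B|}r,\qquad\beta=\frac{|[l,r]\cap B|}r .
\]
On $[l,r]$ we have $Q\le Q(l)$ and $R\ge R(r)\ge Q(r)$. So $(Q-R)_+$ is at most $\lambda$ there, and it vanishes on $B$. Since $l/r=1-\alpha-\beta$, this gives $Z(r)/r\le(1-\alpha-\beta)z+\alpha\lambda$. Therefore
\[
\Phi(r)\le\Phi(l)-\beta z-(1-\theta)\lambda+\alpha(\lambda-z)\le\Phi(l)-\beta z\le(1-\theta\beta)\Phi(l).
\]
The middle inequality uses $\lambda-z\le(1-\theta)\lambda$ and $0\le\alpha\le1$. In particular, $\Phi$ is nonincreasing along $B$, and $\log\Phi(l)-\log\Phi(r)\ge\theta\beta$.

Let $C\subseteq B\cap[u,u_0]$ be compact and nonempty, and let $s>1$. Cover $[u,u_0]$ by finitely many consecutive intervals $[w,sw]$. In each interval that meets $C$, let $l$ and $r$ be the smallest and largest points of $C$. As $r\le sl$,
\[
\log\Phi(l)-\log\Phi(r)\ge(\theta/s)\,\mu(C\cap[l,r]).
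\]
Summing over the intervals and using the monotonicity of $\Phi$ along $B$, we get
\[
(\theta/s)\,\mu(C)\le\log\Phi(\min C)-\log\Phi(\max C)\le\log\big(2\bar Q(u)/Q(u_0)\big).
\]
Letting $s\downarrow1$ and using inner regularity proves \eqref{eq:pay}.

\smallskip\noindent\emph{Step 2.} Fix $1<\rho<\varrho$, and take $n$ so large that $v_Q(n)\ge\rho v_R(n)$. Let $Y_n$ be the minimum of $n$ independent uniforms; its density is at most $n$. For $u\in\Lambda$ with $R(u)>0$ and all $w\in(0,1)$,
\[
Q(w)\le\max\{R(w),R(u)\}+(Q(w)-R(w))_+\mathbf 1\{w\le u\}.
\]
Put $M=\E\max\{R(Y_n),R(u)\}\ge R(u)$ and $\delta_n(u)=\E(1-R(Y_n)/R(u))_+$. Then $v_Q(n)\le M+nZ(u)$ and $v_R(n)=M-R(u)\delta_n(u)$. It follows that
\begin{equation}\label{eq:Z}
nZ(u)\ge R(u)\big[\rho(1-\delta_n(u))-1\big].
\end{equation}

\smallskip\noindent\emph{Step 3: part (a).} Take $\rho^*<\rho<\varrho$, let $y$ be the minimizer in \eqref{eq:rho}, and set $n=\lceil y/u\rceil$. Then $\delta_n(u)\le\Prob(Y_n>u)\le e^{-y}$. Also $nu\le y+u$ and $\rho(1-e^{-y})-1>y$. So \eqref{eq:Z} gives $Z(u)\ge uR(u)\ge uQ(u)$ for all small $u\in\Lambda$. Apply \eqref{eq:pay} with $\theta=1$ and $B=\Lambda\cap(0,u_0]$, for small $u_0$. This gives $\mu(\Lambda\cap[u,1))\le\log\bar Q(u)+O(1)$, and \eqref{eq:growth} proves (a).

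\smallskip\noindent\emph{Step 4: part (b).} Replacing $R$ by $\max\{R,1\}$ preserves $\varrho$ and enlarges $\Lambda$, so assume $R\ge1$. Put $\theta=3/p$ and $\vep=3/(2p)$. The hypothesis allows us to choose $\rho<\varrho$ with $\rho(1-\vep)-1>\theta$. Let $\delta(w)=\delta_{\lceil1/w\rceil}(w)$. By \eqref{eq:Z}, for small $u_0$ the set $B=\{w\in\Lambda\cap(0,u_0]:\delta(w)\le\vep\}$ meets the assumptions of Step 1.

It remains to bound the set where $\delta>\vep$. Let $\tau_s=\sup\{w:\log R(w)>s\}$. If $s<\log R(w)$, then $\tau_s\ge w$. Using $1-x\le\log(1/x)$, we have
\[
\delta(w)\le\int_0^{\log R(w)}\Prob\big(\log R(Y_{\lceil1/w\rceil})\le s\big)\,ds\le\int_0^{\log R(w)}e^{-\tau_s/w}\,ds .
\]
By Fubini's theorem and $\int_1^\infty e^{-x}x^{-1}dx=0.219\ldots$,
\[
\int_u^1\delta(w)\frac{dw}w\le\int_0^{\log R(u)}\!\!\int_0^{\tau_s}e^{-\tau_s/w}\,\frac{dw}w\,ds\le\frac14\log R(u).
\]
Markov's inequality and \eqref{eq:pay} now give
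\[
\mu(\Lambda\cap[u,1))\le\frac p3\log\bar Q(u)+\frac p6\log R(u)+O(1).
\]
Both $\bar Q(u)$ and $R(u)$ are $o(u^{-1/p})$, which proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rv}}]
By \eqref{eq:growth} and \eqref{eq:reg}, it suffices to find $\eta$ such that, for all large $t$, arm $i^*$ has the strictly largest index on $G_t$.

In case (i), choose $\eta$ so that $\varrho/c>\min\{\rho^*,1+9/(2p-3)\}$. If the minimum is the second term, then $p>3$. For each $k\ne i^*$, \eqref{eq:lead} lets us apply part (a) or (b) of Theorem~\ref{thm:scales} to $Q_{i^*}$ and $R_{\{k\}}$. As $p\ge2$, \eqref{eq:score} gives $S_t(i^*,\{k\})>H_t/2$ on $G_t$ for large $t$. Hence
\[
W_k(t)\le S_t(k,\{i^*\})\le H_t-S_t(i^*,\{k\})<H_t/2<W_{i^*}(t).
\]

In case (ii), choose $c$ smaller than the constant $C$ of the dominating tail. Then $Q_k(w/c)\le Q_{i^*}(w)$ for all small $w$. By \eqref{eq:os}, $W_k(t)\le S_t(k,\{i^*\})=O(1)$ on $G_t$ for $k\ne i^*$. The complement of $\Lambda_{\{k\}}$ contains the interval $(c\bar F_k(x),C\bar F_k(x))$ for every large $x$, so it has infinite $\mu$-measure. By \eqref{eq:score}, $W_{i^*}(t)\to\infty$ uniformly on $G_t$.
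\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stairs}: the guarantee}]
We first show that, for small $\eta$ and large $t$, arm $i^*$ is on the shortlist on $G_t$. This is trivial if $m=K$. Otherwise $1-1/p\ge1/(m+1)$. Choose $\eta$ so that $\varrho>c(K-1)\rho^*$. Theorem~\ref{thm:scales}(a), \eqref{eq:score} and \eqref{eq:lead} give $S_t(i^*,\cK\setminus\{i^*\})>H_t/(m+1)$. The $K$ scores add up to at most $H_t$, so fewer than $m$ other arms score as much as $i^*$.

The exploitation times up to $t$ form at most $2n_t$ intervals on which the two parameters, and hence the shortlist, are constant. A shortlisted arm is pulled at least $\ell/m-1$ times in such an interval of length $\ell$. Since $\sum_t\Prob(G_t^c)<\infty$, we get $\E N\ge t/m-O(n_t)$. Now \eqref{eq:conc} gives $\liminf_t V_t/v_{i^*}(t)\ge1/m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lowrho} and of optimality in Theorem~\ref{thm:stairs}}]
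If $m=1$, optimality follows from $V_t\le\sum_kv_k(t)$ on $\cD(p,\infty)$. For the other statements we build $d$ instances that produce the same ranks but have different dominating arms.

\smallskip\noindent\emph{Step 1: the instances.} Let $2\le d\le K$; all congruences are modulo $d$. Take probabilities $u_j\downarrow0$ and heights $b_j>0$, for $j\ge1$. Each pull of arm $k$ produces a level $L_k\in\{0,1,\dots\}$. For $k\le d$ and $i\ge1$, let $\Prob(L_k\ge i)=u_j$, where $j$ is the least integer with $j\ge i$ and $j\equiv k$. For $k>d$, let $\Prob(L_k\ge i)=u_{i+d}$. In instance $a\in\{1,\dots,d\}$, level $i$ pays
\[
\varphi_a(i)=1-2^{-i}+\sum_{1\le j\le i,\ j\equiv a}b_j .
\]
Each $\varphi_a$ is strictly increasing. So the actions of a rank-based policy have the same law in all $d$ instances. For $j\equiv a$ and $k\ne a$,
\begin{equation}\label{eq:levels}
\Prob(L_a\ge j)=u_j,\qquad\Prob(L_k\ge j)\le u_{j+1}.
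\end{equation}
We use three choices of parameters. In the first two, $u_j=1/j!$, $b_1=\dots=b_d=1$, and
\begin{equation}\label{eq:rec}
b_{j+d}\,u_{j+d}=\kappa_j\,b_j\,u_{j+1}.
\end{equation}
\begin{itemize}
\item Case I (Theorem~\ref{thm:stairs}): $d=m\ge2$, so that $p<d/(d-1)$, and $\kappa_j=\log(j+2)$.
\item Case II (the class $\cD(2,\rho^*)$): $d=p=2$ and $\kappa_j=1-(j+1)^{-1/2}$.
\item Case III (the class $\cD(p,1+1/(15p))$): $d=2$, $u_j=2^{-j}$ and $b_j=2^{j/(2p)}$.
\end{itemize}
In Cases I and II we have $b_{j+d}/b_j\to\infty$, and
\[
\frac{b_{j+d}^p\,u_{j+d}}{b_j^p\,u_j}=\kappa_j^p\,j^{p(d-1)-d}\big(1+O(1/j)\big).
\]
This ratio tends to $0$ in Case I, and is eventually at most $1-j^{-1/2}$ in Case II. So in all three cases $\sum_jb_j^pu_j<\infty$ and $\varphi_a(j)=O(b_j)$ for $j\equiv a$. By \eqref{eq:levels}, all arms have finite $p$th moments. They are clearly unbounded.

Put $h(z)=1-e^{-z}$. Since $0\le e^{-nu}-(1-u)^n\le nu^2e^{-nu}\le u$, in instance $a$ we have
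\begin{equation}\label{eq:vals}
v_a(n)=\sum_{j\equiv a}b_jh(nu_j)+O(1),\qquad v_k(n)\le\sum_{j\equiv a}b_jh(nu_{j+1})+O(1)\quad(k\ne a).
\end{equation}

\smallskip\noindent\emph{Step 2: dominance in Cases I and II.} Fix a finite $r>1$, with $r<\rho^*$ in Case II. Put $\psi_i=h(nu_i)-rh(nu_{i+1})$. We show that $\sum_{i\equiv a}b_i\psi_i\to\infty$. By \eqref{eq:vals}, arm $a$ then has $\varrho=\infty$ in Case I and $\varrho\ge\rho^*$ in Case II.

Let $j$ be the largest index with $j\equiv a$ and $z:=nu_{j+1}\ge1/(2r)$. Then $j\to\infty$ with $n$. The terms with $i<j$ contribute $o(b_j)$. Since $nu_j=(j+1)z\to\infty$, we have $\psi_j=1-rh(z)-o(1)$. The terms with $i>j$ are nonnegative for large $n$: for them $z'=nu_{i+1}<1/(2r)$, so $h(nu_i)\ge h(2rz')\ge rz'\ge rh(z')$.

We need a better bound for $i=j+d$. Put
\[
w=nu_{j+d},\qquad w_0=\frac{rb_j}{b_{j+d}},\qquad w_1=\frac{j+d+1}{2r},\qquad f(x)=h(x)-\frac{rx}{j+d+1}.
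\]
Then $w<w_1$ and $\psi_{j+d}\ge f(w)$. As $w_0\to0$, we have $f(x)=(1-o(1))x$ uniformly on $[0,w_0]$. Also $f$ is concave and $f(w_1)\to1/2$. Hence $f(w)\ge(1-o(1))\min\{w,w_0\}$. By \eqref{eq:rec}, $b_{j+d}w=\kappa_jb_jz$, and so
\[
\sum_{i\equiv a}b_i\psi_i\ge b_j\big[1+\min\{\kappa_jz,r\}-rh(z)-o(1)\big].
\]
The bracket is at least $1-o(1)$ if $\kappa_jz\ge r$ or $\kappa_j\ge r$, which settles Case I. In Case II with $\kappa_jz<r$, we use $1+\kappa_jz\ge\kappa_j(1+z)$ and $h(z)\le(1+z)/\rho^*$. The bracket is then at least $1-r/\rho^*-o(1)$. As $b_j\to\infty$, the claim follows.

\smallskip\noindent\emph{Step 3: regret in Cases I and II.} Fix $0<\vep\le1/2$ and consider the horizons $t=\lfloor\vep/u_i\rfloor$. The numbers $\E N_a(t)$ do not depend on the instance. So some $a\le d$ has $\E N_a(t)\le t/d$ for infinitely many $i$. We work in instance $a$, along these $i$.

Let $j$ be the least index with $j\ge i$ and $j\equiv a$, and put $T=t\sum_{l\ge j,\,l\equiv a}b_lu_l$. Since $j-d+1\le i$, \eqref{eq:rec} gives the first of the bounds
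\begin{equation}\label{eq:T}
T\ge(\vep-o(1))\,\kappa_{j-d}\,b_{j-d},\qquad v_a(t)\le T+(1+o(1))\,b_{j-d}.
\end{equation}
The second holds because the value of any policy is $\sum_{l\equiv a}b_l\Prob(\text{a level}\ge l\text{ is drawn})$, up to an additive term in $[0,1]$.

By \eqref{eq:levels} and \eqref{eq:union}, each probability in this sum is maximized by always pulling arm $a$. For $l\ge j$, that choice gives at least $tu_l(1-\vep/2)$, while the given policy gets at most $tu_l(1/d+1/(l+1))$. Therefore
\[
\Reg_t\ge\big(1-1/d-\vep/2-o(1)\big)T .
\]
In Case I, \eqref{eq:T} gives $v_a(t)\le(1+o(1))T$, so $\liminf_tV_t/v_a(t)\le1/d+\vep/2$. There are only $d$ instances, so letting $\vep\downarrow0$ shows that one of them has $\liminf_t V_t/v_a(t)\le1/d$. This completes the proof of Theorem~\ref{thm:stairs}. In Case II, take $\vep=1/2$. Then $v_a(t)\le(3+o(1))T$, so $\limsup_t\Reg_t/v_a(t)\ge1/12$.

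\smallskip\noindent\emph{Step 4: Case III.} For large $n$, choose $j\equiv a$ with $z=nu_j\in(1/2,2]$. The first sum in \eqref{eq:vals} exceeds the second by at least $b_j(e^{-z/2}-e^{-z})\ge0.17\,b_j$. The second sum is at most
\[
b_j\Big[\frac1{1-2^{-1/p}}+\sum_{i\ge1}\Big(\frac{2^{1/p}}4\Big)^i\Big]\le(2p+1)b_j\le2.5\,p\,b_j .
\]
Hence $\varrho\ge1+1/(15p)$.

Some $a\in\{1,2\}$ has $\E N_a(t)\le t/2$ for infinitely many $t$. For these $t$, choose $j\equiv a$ with $tu_j\in(1/16,1/4]$. The policy draws a level $\ge j$ with probability at most $\frac34tu_j$, whereas always pulling arm $a$ does so with probability at least $\frac78tu_j$. As in Step 3, $\Reg_t\ge b_j/128-1$ in instance $a$. Since $v_a(t)=O(b_j)$, the regret does not vanish in the weak sense.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mean}}]
Both $c_t$ and $\ell_t$ tend to infinity. The expected index of arm $k$ differs from $v_k(\ell_t)$ by at most
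\[
\ell_t\,\E(X-c_t)_+\le2\,\E[X\omega(X);X>c_t]\to0,
\]
where $X$ is its reward. For large $t$ there are at least $c_t^2\log t$ blocks. By Hoeffding's inequality, the index is then within $1$ of its expectation with probability at least $1-2t^{-2}$. Since $\varrho>1$, we have $v_{i^*}(\ell_t)-v_k(\ell_t)\to\infty$ for $k\ne i^*$. So the error probabilities are summable, and \eqref{eq:reg} gives weakly vanishing regret.

For the second statement, let $X$ be the reward of $i^*$. Then
\[
v_{i^*}(t)/t\le t^{-1/2}+\E(X-\sqrt t)_+=t^{-1/2}+o\big(1/\omega(\sqrt t)\big).
\]
The stated $n_t$ satisfies $n_t/\log t\to\infty$ and $n_tv_{i^*}(t)/t\to0$, so \eqref{eq:reg} applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:imp}(a)}]
Consider the instances $\nu=(\nu_1,\dots,\nu_K)$ with $\nu_k=\frac12\mathrm{Exp}(1)+\frac12\sigma_k$, where $\sigma_k$ is a law on $[0,\infty)$ with finite mean. They form a complete metric space under
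\[
\|\nu-\nu'\|=\sum_k\|\nu_k-\nu_k'\|,\qquad\|\nu_k-\nu_k'\|=\int(1+x)\,|\nu_k-\nu'_k|(dx).
\]
Passing from $\nu$ to $\nu'$ changes $v_k(n)/n$ and $\E(X^{(k)}_1-y)_+$, for $y\ge0$, by at most $\|\nu_k-\nu'_k\|$. By coupling, it changes $\E N_k(t)$ by at most $t^2$ times the largest total variation distance between corresponding arms.

Let $D_k$ be the set of instances with $\E N_k(t)\le t/K$ for infinitely many $t$. These $K$ sets cover the space, so some $D_a$ is dense in an open ball. Pick $\nu^1\in D_a$ in this ball, and $\delta>0$ such that the ball contains all points within $6\delta$ of $\nu^1$. Put $\delta_j=\delta/j!$. Given $\nu^j\in D_a$, proceed as follows.
\begin{enumerate}
\item Choose $y_j\ge0$ such that $\E(X^{(k)}_1-y_j)_+\le\delta_{j+2}$ for all $k$ under $\nu^j$. Then choose $t_j\ge y_j/\delta_{j+2}$, larger than the earlier $t_i$, with $\E N_a(t_j)\le t_j/K$ under $\nu^j$.
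\item Form $\tilde\nu^j$ by replacing $\sigma_a$ with $(1-2\vep_j)\sigma_a$ plus an atom of mass $2\vep_j$ at $\delta_j/\vep_j$. Here $\vep_j\le2^{-j}/t_j$ is smaller than the earlier $\vep_i$, and so small that $\|\tilde\nu^j-\nu^j\|\le2\delta_j$.
\item Choose $\nu^{j+1}\in D_a$ with $\|\nu^{j+1}-\tilde\nu^j\|\le\min\{\delta_{j+2},2^{-j}/t_j\}$.
\end{enumerate}
The total distance travelled is less than $6\delta$, so the construction stays in the ball and converges to an instance $\nu$. We have $\|\nu-\tilde\nu^j\|=O(\delta_{j+1})$, and $\|\nu_k-\nu^j_k\|=O(\delta_{j+2})$ for $k\ne a$. Thus, under $\nu$ and for $k\ne a$,
\[
v_a(n)\ge n\delta_j(1-n\vep_j/2)-O(n\delta_{j+1}),\qquad v_k(n)\le y_{j-1}+O(n\delta_{j+1}).
\]
If $1/\vep_{j-1}<n\le1/\vep_j$, then $y_{j-1}\le n\delta_{j+1}$. So $v_a(n)/v_k(n)$ is at least of order $j$ for these $n$, and arm $a$ has $\varrho=\infty$.

The total variation distance between corresponding arms of $\nu$ and $\nu^j$ is $O(2^{-j}/t_j)$. Hence $\E N_a(t_j)\le(1/K+o(1))t_j$ under $\nu$. Integrating the first bound in \eqref{eq:union} over $x\ge y_j$ gives
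\[
V_{t_j}\le y_j+\delta_j\E N_a(t_j)+O(t_j\delta_{j+1})\le(1/K+o(1))\,t_j\delta_j .
\]
Since $v_a(t_j)\ge(1-o(1))t_j\delta_j$, the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:imp}(b)}]
Suppose that the regret of the policy is bounded above on each instance of the stated class. Give the arms $k\ge2$ the tail $(1+x)^{-3}$, $x\ge0$. In instance $\nu^j$, arm $1$ pays $\max\{Y,x_1B_1,\dots,x_{j-1}B_{j-1}\}$. Here $Y$ has tail $(1+x)^{-2}$, $B_i$ is Bernoulli with mean $\vep_i$, all are independent, and $x_i,\vep_i$ are chosen below. Arm $1$ has $\varrho=\infty$.

We first claim that $\limsup_t\E[t-N_1(t)]/\log t=\infty$ under $\nu^j$. Otherwise $\E N_2(t)\le C\log t$ for large $t$. Then the event $\{N_2(t)\le2C\log t,\ \cM_t\le t^{0.6}\}$ has probability at least $1/3$ for large $t$, by Markov's inequality and \eqref{eq:union}. Change the tail of arm $2$ to
\[
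\bar F_2(x)=(1-\eta)(1+x)^{-3}+\eta(1+x)^{-3/2}.
\]
Now arm $2$ has $\varrho=\infty$, and it has the largest tail beyond some $x_0$. Each pull of it follows the old law with probability $1-\eta$. So for small $\eta$ the same event has probability at least $\frac13(1-\eta)^{2C\log t}\ge\frac13t^{-0.1}$. In the new instance, the second bound in \eqref{eq:union} gives
\[
\Reg_t=\int_0^\infty\big[\Prob(\cM_t\le x)-F_2(x)^t\big]dx\ge-x_0+t^{0.6}\Big(\tfrac13t^{-0.1}-F_2(2t^{0.6})^t\Big).
\]
This tends to infinity, because $t\bar F_2(2t^{0.6})$ is of order $t^{0.1}$. The contradiction proves the claim.

We may therefore choose $t_j\ge2t_{j-1}$, starting from $t_0=2$, with $\E[t_j-N_1(t_j)]\ge4^j\log t_j$ under $\nu^j$. Set
\[
x_j=t_j^4,\qquad\delta_j=2^{-j}/\log t_j\ge1/t_j,\qquad\vep_j=\delta_j/x_j .
\]
In the limiting instance, arm $1$ pays $\max\{Y,\sup_ix_iB_i\}$. This instance belongs to the class, since $\sum_j\vep_jx_j\log x_j=4\sum_j2^{-j}<\infty$. By coupling it with $\nu^j$, for large $j$ it satisfies
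\[
T_j:=\E[t_j-N_1(t_j)]\ge4^j\log t_j-2t_j^2\vep_j\ge4^j\log t_j-1 .
\]
Arm $1$ has the largest tail at every $x$, so the integrand of the regret is nonnegative. For $x\in[x_j/2,x_j)$ and large $j$, we have $\vep_j\le\bar F_1(x)\le3\vep_j$, while the other tails are at most $\vep_j/2$. For these $x$, the policy exceeds $x$ by time $t_j$ with probability at most $t_j\bar F_1(x)-T_j\vep_j/2$, by \eqref{eq:union}. Always pulling arm $1$ does so with probability at least $t_j\bar F_1(x)-5t_j^2\vep_j^2$. Therefore
\[
\Reg_{t_j}\ge\frac{x_j}2\Big(\frac{T_j\vep_j}2-5t_j^2\vep_j^2\Big)\ge2^{j-2}-o(1),
\]
which contradicts the assumed bound on the regret.
\end{proof}

\end{document}
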